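# Oracle-Rate Denoising in Every Dictionary from Logarithmically Many Jointly Sparse Random Signals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near-oracle guarantees for efficient pursuit algorithms usually require a well-conditioned dictionary. We show that no such condition is needed when a few random signals share a support. Let $L$ independent signals be combinations of the same $K$ atoms out of $n$, observed in white Gaussian noise of known variance $\sigma^2$. The dictionary and the support are arbitrary. The coefficients have conditional densities that are bounded relative to their size. A polynomial-time stagewise pursuit, which is not given $K$, attains a total mean squared error of $O(\sigma^2K(L+\log n)\rho^{3/(L+5)})$, where $\rho\ge1$ is a bound on the signal-to-noise ratio per atom. For $L\ge\log(n\rho)$ this is the oracle rate $KL\sigma^2$ up to a constant. For exactly sparse signals with independent Gaussian coefficients, a second algorithm needs only $\mathrm{poly}(\log n,\log\log\rho)$ signals. It comes within a polylogarithmic factor of the oracle rate with probability $0.9$.

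## 1. INTRODUCTION

In sparse denoising we observe $y=Dx+e$ and wish to recover the signal $Dx$. The dictionary $D\in\mathbb R^{m\times n}$ has unit-norm atoms $d_1,\dots,d_n$, the vector $x$ has $K$ non-zeros, and $e\sim N(0,\sigma^2I)$. An oracle that knows the support has error at most $K\sigma^2$, with equality when the atoms in the support are independent.

Giryes and Elad [1] proved that greedy-like pursuits come within a factor $O(\log n)$ of this error, if $K$ is known and $D$ has the Restricted Isometry Property (RIP). They also proposed stagewise variants that do not need $K$, and applied one to image patches in a redundant DCT dictionary. Their theory does not cover that experiment, since $K$ is unknown and the dictionary is coherent.

In the signal domain, the RIP is needed only for computational reasons. Confusing two similar atoms does little harm, and exhaustive search is near-oracle for every dictionary. The question is when an efficient algorithm can do as well.

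We answer it for small groups of signals with a common support, a model used for similar image patches [2], multichannel recordings and sensor arrays. We observe

$$y_t=f_t+e_t,\qquad f_t=\sum_{i\in S}x_{ti}d_i+w_t,\qquad t=1,\dots,L, \tag{1.1}$$

where $S$ is an unknown set of size $K\ge1$ and $w_t$ is a modeling error. We assume nothing about $D$ or $S$. The coefficients must be random, but their law may be unknown. Let $\rho$ bound the signal-to-noise ratio (SNR) per atom. For $w_t=0$ our results are as follows.

- If the coefficients have bounded densities (Assumption A below), then $L\ge\log(n\rho)$ signals can be denoised in polynomial time with error $O(K\sigma^2)$ per signal. The algorithm is not given $K$, and no logarithmic factor is lost.
- If the coefficients are independent Gaussians, the number of signals can be made to depend on $\rho$ only through $\log\log\rho$, at the price of a polylogarithmic factor in the error.

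To our knowledge, earlier efficient guarantees for arbitrary $D$ and $S$ either lose a factor $\sqrt\rho$ or need at least $K$ signals. For $L=1$ our bound also loses $\sqrt\rho$, so we claim no improvement for a single signal.

Section 2 reviews earlier results and collects three tools. Section 3 presents the stagewise pursuit and its guarantees. Section 4 treats arbitrarily high SNR, and Section 5 concludes.

## 2. BACKGROUND

Throughout, $C$ denotes an absolute constant that may change between occurrences. We write $P_T$ for the orthogonal projection onto the span of the atoms in $T$. Running times count operations on real numbers.

The following result is typical of the single-signal theory.

**Theorem 2.1 (Theorem 3.1 in [1], exactly sparse case)** *Suppose that $D$ has RIP constant $\delta_{3K}\le0.139$. With probability exceeding $1-(\sqrt{\pi(1+a)\log n}\,n^a)^{-1}$, Subspace Pursuit, given $K$, satisfies $\|D(\hat x-x)\|^2\le C(1+a)K\sigma^2\log n$.*

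For worst-case dictionaries and coefficients, finding a sparse near-oracle estimate is hard under standard complexity assumptions [3, 4]. Positive results cover special ill-conditioned designs [5]. Chandrasekaran, Meka and Stavropoulos [6] allow an arbitrary dictionary, but require a uniformly random support. Their error bound is polynomial in $K$ and proportional to $\sigma$ rather than $\sigma^2$.

For the joint model (1.1), the group Lasso attains $O(\sigma^2K(L+\log n))$ under a restricted eigenvalue condition, and this rate is essentially minimax [7]. Without that condition, its standard bound is the slow rate $\sigma^2K\sqrt\rho\,(L+\sqrt{L\log n})$. The average-case analyses in [8, 9] are the closest to our setting. They show that random coefficients help, but they still need incoherence or a related condition. MUSIC and other rank-aware methods dispense with incoherence when the coefficient matrix has rank $K$, which requires $L\ge K$. For smaller rank their guarantees again involve conditions of RIP type [10, 11].

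Our algorithms borrow several ideas:

- The covariance model $\lambda I+\sum_a\gamma_ad_ad_a^\top$ comes from sparse Bayesian learning [12].
- Bounded densities are a standard model in smoothed analysis [13], and Lemma 2.2 plays the role of Stein's identity [14].
- The multiplicative reweighting follows [15].
- Section 4 uses a regularized form of Forster's scaling [16], and adds noise in order to reuse data, as in [17].

**Lemma 2.2** *Let $x$ have a density bounded by $\varphi$, and let $h$ be a $C^1$ function with $0\le h'\le B$. For $0<\delta<1/2$,*

$$E\,h'(x)\le2\delta B+2\varphi\sqrt{E\,h(x)^2/\delta}.$$

*Proof:* Let $x_-$ and $x_+$ be the $\delta$ and $1-\delta$ quantiles of $x$. The two tails contribute at most $2\delta B$, and the middle contributes at most $\varphi\,(h(x_+)-h(x_-))$. By monotonicity, both $h(x_+)$ and $-h(x_-)$ are at most $\sqrt{E\,h(x)^2/\delta}$. □

The next identity is known [18]. It converts the weights $\gamma_a$ into a support.

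**Lemma 2.3** *Let $\Sigma=\lambda I+\sum_a\gamma_ad_ad_a^\top$ with $\lambda>0$ and $\gamma_a\ge0$, and let $B$ have columns $\sqrt{\gamma_a/\lambda}\,d_a$. Draw a set $T$ with probability proportional to $\det(B_T^\top B_T)$. Then*

$$E(I-P_T)=\lambda\Sigma^{-1},\qquad E|T|=\operatorname{tr}(I-\lambda\Sigma^{-1})=\sum_a\gamma_ad_a^\top\Sigma^{-1}d_a .$$

*Proof:* We have $\sum_T\det(B_T^\top B_T)=\det(I+BB^\top)$. Append a column $z$ to $B$ and subtract the two versions of this identity. This gives

$$\sum_T\det(B_T^\top B_T)\,\|(I-P_T)z\|^2=\det(I+BB^\top)\,z^\top(I+BB^\top)^{-1}z,$$

which is the first claim. The second follows by taking traces, since only independent sets are drawn. □

We call $T$ a *determinantal sample* of $\Sigma$. It can be drawn in polynomial time [19].

**Lemma 2.4** *Let $X_k\in[0,1]$ be an adapted sequence with conditional means $\mu_k$. With probability at least $1-2e^{-x}$, all partial sums satisfy $\sum X_k\le2\sum\mu_k+x$ and $\sum\mu_k\le2\sum X_k+2x$.*

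*Proof:* Apply the maximal inequality to the supermartingales $\exp\sum(X_k-(e-1)\mu_k)$ and $\exp\sum((1-1/e)\mu_k-X_k)$. □

## 3. DENOISING GUARANTEES

**Assumption A.** The pairs $(x_t,w_t)$ and the noise vectors $e_t\sim N(0,\sigma^2I)$ are all independent, and $E\|w_t\|^2<\infty$. There are numbers $\nu_i>0$ and $\kappa,\rho\ge1$ such that:

1. $Ex_{ti}^2\le\nu_i^2$ and $\sum_{i\in S}\nu_i^2\le K\rho\sigma^2$.
2. Given $w_t$ and the other entries of $x_t$, the coefficient $x_{ti}$ has a density bounded by $\kappa/\nu_i$.

Independent $N(0,\nu_i^2)$ coefficients satisfy this with $\kappa=1$, however unequal their variances. Adversarial coefficients in $[-a_i,a_i]$ satisfy it with $\kappa=6$, once they are perturbed independently and uniformly by up to $a_i/10$.

Algorithm 1 detects, merges and prunes, as the stagewise methods of [1] do, but it keeps a soft support. The number $\gamma_a$ measures how strongly atom $a$ is included, and $q_a$ records the evidence for that atom. Each stage uses one new signal. The algorithm is given neither $K$ nor the $\nu_i$.

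---

**Algorithm 1** Stagewise Whitening Pursuit

**Require:** $D$, $y_1,\dots,y_L$, $\sigma$, $\kappa$, $\rho$.

Set $J=\lfloor L/2\rfloor$, $r=2\rho^{1/(J+3)}$, $b=16\kappa\sqrt r$, $\alpha=1/(rb)$ and $\lambda=16\sigma^2/\alpha^2$.

Set $\lambda_t=\lambda\,(r/2)^{\max(J+1-t,\,0)}$. Initialize $\gamma_a=0$ and $q_a=1/n$.

**For** $t=1,\dots,L$:

1. Whiten: $\Sigma_t=\lambda_tI+\sum_a\gamma_ad_ad_a^\top$, $\;s_a=d_a^\top\Sigma_t^{-1}d_a$, $\;g_a=d_a/\sqrt{s_a}$.
2. Fit: let $v$ minimize $\frac\alpha2v^\top\Sigma_tv+\sum_aq_a\exp(\langle g_a,v\rangle^2/2)-\langle y_t,v\rangle$.
3. Detect: $\theta_a=\langle g_a,v\rangle$, $\;p_a=q_ae^{\theta_a^2/2}$, $\;q_a\leftarrow p_a/2$.
4. Prune and merge: $\gamma_a\leftarrow\gamma_a/r+b\,p_a(1+\theta_a^2)/s_a$.
5. If $t>J$, output $\hat f_t=y_t-\alpha\lambda v$.

Run again from the start, with the signals in reverse order, to obtain $\hat f_1,\dots,\hat f_J$.

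---

**Theorem 3.1** *Under Assumption A, for every dictionary and every support, Algorithm 1 satisfies*

$$E\sum_{t=1}^L\|\hat f_t-f_t\|^2\le C\kappa\,\rho^{3/(L+5)}\,\sigma^2K(L+\log n)+C\sum_{t=1}^LE\|w_t\|^2. \tag{3.1}$$

The proof rests on a dichotomy. At each stage, either the soft support absorbs a true atom further, or the evidence for that atom grows. The evidence starts at $1/n$, so its total growth is limited.

*Proof:* By symmetry it suffices to treat the first pass. Let $E_t$ denote expectation given the stages before $t$. Using the variables of stage $t$, with $q_a$ taken before its update, put $v^0=\Sigma_t^{-1}e_t/\alpha$ and

$$U_t=\sum_{i\in S}\nu_i^2s_i,\qquad\Theta_t=\sum_{i\in S}\theta_i^2,\qquad Q_t=\sum_aq_a,\qquad G_t=\sum_ap_a\theta_a^2,$$

$$V_t=\alpha(v-v^0)^\top\Sigma_t(v-v^0),\qquad k_t=\operatorname{tr}(I-\lambda_t\Sigma_t^{-1}).$$

Here $U_t$ measures how much of the true atoms remains unabsorbed, and $k_t$ is the effective cardinality. The optimality condition and the Hessian of the fit are

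$$\alpha\Sigma_tv+\sum_ap_a\theta_ag_a=y_t,\qquad M=\alpha\Sigma_t+H,\quad H=\sum_ap_a(1+\theta_a^2)g_ag_a^\top. \tag{3.2}$$

Multiplying the first equation by $v$ and using $g_a^\top\Sigma_t^{-1}g_a=1$ gives

$$\theta_a^2\le v^\top\Sigma_tv\le\frac{\|y_t\|^2}{\alpha^2\lambda},\qquad G_t\le\frac{\|y_t\|^2}{4\alpha\lambda}. \tag{3.3}$$

Hence all the expectations below are finite.

*Step 1: absorption of the true atoms.* Fix $i\in S$ and condition on everything except $x_{ti}$. Consider $h(x_{ti})=\langle d_i,v\rangle=\sqrt{s_i}\,\theta_i$. Differentiating (3.2) gives

$$h'=d_i^\top M^{-1}d_i\in[0,s_i/\alpha].$$

Since $\lambda_{t+1}\ge\lambda_t/r$, we have $\Sigma_{t+1}\succeq\Sigma_t/r+bH=bM$. Therefore $d_i^\top\Sigma_{t+1}^{-1}d_i\le h'/b$. Lemma 2.2 with $\delta=1/(4r)$, followed by Jensen's inequality, yields

$$E_t\,d_i^\top\Sigma_{t+1}^{-1}d_i\le\frac{s_i}2+\frac1{4\nu_i}\sqrt{s_i\,E_t\theta_i^2}.$$

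Multiply by $\nu_i^2$, sum over $S$, and apply Cauchy–Schwarz:

$$E_tU_{t+1}\le\tfrac12U_t+\tfrac14\sqrt{U_t\,E_t\Theta_t}. \tag{3.4}$$

*Step 2: the size of the fit.* Let $\theta_a^0=\langle g_a,v^0\rangle$. Subtract $e_t$ from both sides of the optimality condition and multiply by $v-v^0$:

$$V_t+G_t=\sum_ap_a\theta_a\theta_a^0+\sum_{i\in S}x_{ti}\sqrt{s_i}\,(\theta_i-\theta_i^0)+\langle w_t,v-v^0\rangle .$$

We bound the three terms in turn. Given the past, $\theta_a^0$ is a centered Gaussian with variance $\varsigma\le\sigma^2/(\alpha^2\lambda)=1/16$. Considering the cases $|\theta_a|\ge2|\theta_a^0|$ and $|\theta_a|<2|\theta_a^0|$ gives

$$p_a\theta_a\theta_a^0\le\tfrac12p_a\theta_a^2+2q_a(\theta_a^0)^2e^{2(\theta_a^0)^2}.$$

Also $E_t(\theta_a^0)^2e^{2(\theta_a^0)^2}=\varsigma(1-4\varsigma)^{-3/2}\le1/8$. So the first term has mean at most $E_tG_t/2+Q_t/4$.

In the second term, $x_{ti}\theta_i^0$ has mean zero, and the rest has mean at most $\sqrt{U_tE_t\Theta_t}$. The third term is at most $V_t/2+\|w_t\|^2/(2\alpha\lambda)$. Thus

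$$E_t(V_t+G_t)\le2\sqrt{U_t\,E_t\Theta_t}+\frac{Q_t}2+\frac{E\|w_t\|^2}{\alpha\lambda}. \tag{3.5}$$

*Step 3: the evidence.* The inequality $e^u-1\le ue^u$ gives

$$\sum_ap_a\le Q_t+G_t/2,\qquad\text{so}\qquad Q_{t+1}\le Q_t/2+G_t/4. \tag{3.6}$$

Moreover $\theta_i^2=2\log(p_i/q_i)\le2\log(3q_i^{\rm new}/q_i)$, and the right side telescopes over the stages. Since $q_i$ starts at $1/n$ and $2\log u\le u$,

$$\sum_{t=1}^L\Theta_t\le3R+Q_{L+1},\qquad\text{where }R=K(L+\log n). \tag{3.7}$$

*Step 4: combining the inequalities.* Let $\bar U,\bar\Theta,\bar G,\bar V$ be the sums of the expectations over $t\le L$. Let $\bar Q$ be the corresponding sum over $t\le L+1$. Put $\omega=\sum_tE\|w_t\|^2/(\alpha\lambda)$.

We have $\lambda_1\ge\sigma^2(r/2)^{J+3}=\rho\sigma^2$, so $U_1\le K$. Summing (3.4) gives $\bar U\le K+\bar U/2+\frac14\sqrt{\bar U\bar\Theta}$. The last term is at most $\bar U/4+\bar\Theta/16$, so

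$$\bar U\le4K+\bar\Theta/4 .$$

Summing (3.6) gives $\bar Q\le2+\bar G/2$. Summing (3.5) then gives

$$\bar V+\bar G\le\tfrac43\left(2\sqrt{\bar U\bar\Theta}+1+\omega\right).$$

Insert these bounds into (3.7), and use $\frac43\sqrt{\bar U\bar\Theta}\le\bar\Theta/2+\bar U$. The result is

$$\bar\Theta\le3R+3+\omega+4K+\tfrac34\bar\Theta .$$

Consequently

$$\bar\Theta,\ \bar U,\ \bar V,\ \bar G,\ \bar Q\ \le\ C(R+\omega). \tag{3.8}$$

*Step 5: the effective cardinality.* Write $\Sigma_t/\lambda_t=I+A$ and $\Delta_t=\log\det(I+A)\ge0$. Since $\lambda_t/\lambda_{t+1}\le r/2$,

$$\Sigma_{t+1}/\lambda_{t+1}\preceq I+A/2+2bH/\lambda_{t+1}.$$

The factor 2 in the last term leaves room for rounding. We use three facts:

- $\log\det(I+A/2)\le\Delta_t-k_t/2$, as one checks on each eigenvalue.
- $(I+A/2)^{-1}\preceq2\lambda_t\Sigma_t^{-1}$.
- $\operatorname{tr}(\Sigma_t^{-1}H)=\sum_ap_a(1+\theta_a^2)\le Q_t+\frac32G_t$.

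Concavity of $\log\det$ now gives

$$\Delta_{t+1}\le\Delta_t-\frac{k_t}2+\frac2\alpha\Big(Q_t+\frac32G_t\Big).$$

As $\Delta_1=0$, summation and (3.8) yield

$$\sum_{t=1}^LEk_t\le C(R+\omega)/\alpha. \tag{3.9}$$

*Step 6: the error.* For $t>J$ we have $\lambda_t=\lambda$, and

$$\hat f_t-f_t=(I-\lambda\Sigma_t^{-1})e_t-\alpha\lambda(v-v^0).$$

The first term has mean square at most $\sigma^2Ek_t$, because $e_t$ is independent of $\Sigma_t$. The second has squared norm at most $\alpha\lambda V_t=16\sigma^2V_t/\alpha$. By (3.8) and (3.9), the total error of the pass is at most $C\sigma^2(R+\omega)/\alpha$. Finally,

$$1/\alpha=16\kappa r^{3/2}\le C\kappa\rho^{3/(L+5)},\qquad\sigma^2\omega/\alpha=\tfrac1{16}\sum_tE\|w_t\|^2 .$$

This proves (3.1). □

**Complexity.** The algorithm solves $2L$ smooth, strongly convex problems in $m$ variables, and approximate solutions suffice. The proof uses only that the new $q_a$ lies in $[p_a/3,p_a/2]$, and that the term added to $\gamma_a$ is between one and two times its stated value. By (3.3), both can be arranged once $v$ is known to accuracy $c/(1+\|y_t\|/\sigma)$ in the norm defined by $\Sigma_t$, for a small constant $c$. Such an error moves $\hat f_t$ by $O(\sigma)$. The ellipsoid method reaches this accuracy in time polynomial in $m,n,L,\log(\kappa\rho)$ and $\log(2+\max_t\|y_t\|/\sigma)$.

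**Optimality.** For $L\ge\log(n\rho)$ and $w_t=0$, the bound is $C\kappa KL\sigma^2$. In this regime one may run the algorithm with $e^L$ in place of $\rho$, so the SNR need not be known. The order $KL\sigma^2$ cannot be improved. Indeed, for orthonormal atoms and Gaussian coefficients with $\nu_i\ge\sigma$, even the Bayes estimator that knows $S$ has error at least $KL\sigma^2/2$.

A stronger oracle, also considered in [1], discards the coefficients that lie below the noise level. The same algorithm competes with its benchmark.

**Corollary 3.2** *Let $f_t=Dx_t$ with independent $x_{ti}\sim N(0,\nu_i^2)$ for $i=1,\dots,n$, where $0<\max_i\nu_i^2\le\rho\sigma^2$ and $\rho\ge1$. If $L\ge\log(n\rho)$, then for every dictionary*

$$\frac1L\,E\sum_t\|\hat f_t-f_t\|^2\le C\Big(\sigma^2+\sum_{i=1}^n\min(\nu_i^2,\sigma^2)\Big).$$

*Proof:* Let $S$ consist of the atoms with $\nu_i>\sigma$, or of one atom of largest variance if there are none. Put the other atoms into $w_t$, so that $E\|w_t\|^2=\sum_{i\notin S}\nu_i^2$. Apply Theorem 3.1 with $\kappa=1$. □

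The soft support also yields a short list of atoms. In a coherent dictionary this list need not contain $S$, but its span nearly contains the true atoms.

**Theorem 3.3** *Suppose that Assumption A holds with $w_t=0$. Put $\beta=\kappa\rho^{3/(L+5)}$ and $K'=K(1+L^{-1}\log n)$. Choose $t$ uniformly from $\{J+1,\dots,L\}$, and let $T$ be a determinantal sample of $\Sigma_t$. Then*

$$E|T|\le C\beta K',\qquad E\sum_{i\in S}\nu_i^2\|(I-P_T)d_i\|^2\le C\beta^2\sigma^2K'.$$

*Proof:* By Lemma 2.3, the two expectations are the averages of $Ek_t$ and $\lambda EU_t$ over at least $L/2$ stages. Apply (3.9), (3.8) and $\lambda\le C\beta^2\sigma^2$. □

Thus, for $\kappa=O(1)$ and $L\ge\log(n\rho)$, we obtain $O(K)$ atoms on average. Least squares on these atoms has error $O(K\sigma^2)$ on any new independent signal supported on $S$ whose coefficients are centered and uncorrelated, with variances at most $\nu_i^2$.

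## 4. STAGEWISE PURSUIT AT ARBITRARILY HIGH SNR

Algorithm 1 spends a new signal on each scale, so it needs $\log\rho$ signals to reach the oracle rate. This is too many when the noise is exponentially small. We now reuse the signals across scales. Each signal is read through added noise, which keeps enough of its coefficients' randomness hidden for later rounds.

In this section $w_t=0$ and $x_{ti}=\nu_i\xi_{ti}$, where the $\xi_{ti}$ are independent standard Gaussians, $\nu_i^2\le\rho\sigma^2$ and $\rho\ge2$. The noise is independent, white and Gaussian. Its variance is at most $\sigma^2$ and may be zero. We rescale so that $\sigma=1$, and set

$$j_0=\lceil\log_2\rho\rceil,\qquad N=\max(n,L,j_0,N_0),\qquad\ell=\log N,\qquad\Lambda=c_1\ell^2,$$

where $N_0$ and $c_1$ are large absolute constants. For weights $\gamma_a$ we write

$$\Sigma=I+\sum_a\gamma_ad_ad_a^\top,\quad s_a=d_a^\top\Sigma^{-1}d_a,\quad c_a(z)=\frac{d_a^\top\Sigma^{-1}z}{\sqrt{s_a}},\quad\|z\|_*^2=z^\top\Sigma^{-1}z .$$

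An atom is *active* while $\gamma_a<\rho N^4$.

---

**Algorithm 2** Stagewise Doubling Pursuit

**Require:** $D$, $y_1,\dots,y_L$, $\rho$, with the data scaled so that $\sigma=1$.

Initialize $q_a=\gamma_a=1/n$.

**For** $j=j_0,\dots,1$, set $h_j=2^j\Lambda/j^2$ and $H_j=2^j\Lambda N^4$, and perform $N^4$ rounds of the following:

1. Balance: while some active atom has $\gamma_as_a<q_a/2$, double its $\gamma_a$ and update $\Sigma$.
2. Draw $t$ uniformly from $\{1,\dots,L\}$, draw $h$ uniformly from $[h_j,h_j+H_j]$, and draw $\eta\sim N(0,\frac h{16\ell}\Sigma)$.
3. Detect: double $q_a$ for every active atom with $|c_a(y_t+\eta)|>2\sqrt h$.

Output a determinantal sample $T$ of $\Sigma$, and the estimates $\hat f_t=P_Ty_t$.

---

**Theorem 4.1** *In the Gaussian model of this section, let $L\ge C\ell^3$. For every dictionary and every support, Algorithm 2 runs in time polynomial in $m,n,L$ and $\log\rho$. With probability at least $0.9$,*

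$$|T|\le CK\ell^{5/2},\qquad\sum_{t=1}^L\|\hat f_t-f_t\|^2\le C\sigma^2KL\,\ell^{7/2}. \tag{4.1}$$

*Proof:* The matrix $\Sigma$ only increases, and the inequality $\gamma_as_a\le q_a$ is preserved throughout. Writing $Q=\sum_aq_a$, we thus have $\operatorname{tr}(I-\Sigma^{-1})\le Q$. After balancing, every active atom satisfies $q_a\le2\gamma_as_a<2$. Hence each atom is detected at most $\log_2(4n)$ times. Each $\gamma_a$ is doubled $O(\log(\rho N))$ times, which gives the running time.

Below, all quantities in a round are evaluated after balancing, $H$ is that round's $H_j$, and $\operatorname{av}_t$ is the average over $t=1,\dots,L$. We have

$$\sum_{\rm rounds}\frac{h_j}H\le2,\qquad\sum_{\rm rounds}\frac1H\le\frac1\Lambda,\qquad E\,\frac1h\le\frac{7\ell}H. \tag{4.2}$$

For $i\in S$ put $u_i=\nu_i^2s_i$. This quantity never increases, and it is at most $N^{-4}$ once $i$ is inactive.

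We use two filtrations. The filtration $\mathcal F$ contains all the signals and noises, together with the past random choices. The smaller filtration $\mathcal G$ contains only the vectors $e_t$ and the past triples $(t,h,y_t+\eta)$. The state of the algorithm is $\mathcal G$-measurable.

With probability $1-O(1/N)$, all of the following hold. We call this the good event.

- For all $t$, $i$ and $T$, we have $|\xi_{ti}|\le C\sqrt\ell$ and $\|P_Te_t\|^2\le C\ell|T|$.
- For every atom and every round, $|c_a(\eta)|\le\sqrt h$.
- For each $i\in S$, Lemma 2.4 holds with $x=3\ell$ for three sequences: the indicators that $i$ is detected, under $\mathcal F$; the same indicators under $\mathcal G$; and the numbers $\min(1,16\ell u_i/h)$, under $\mathcal G$.

The first two items follow from Gaussian and chi-square tail bounds and a union bound. In Steps 1–3, the constants $C$ do not depend on $c_1$.

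*Step 1: a true atom cannot stay large for long.* We claim that on the good event, for every $i\in S$,

$$\sum_{\text{rounds with } i \text{ active}}\frac{u_i+\operatorname{av}_tc_i(y_t)^2}H\le C\ell. \tag{4.3}$$

Let $Z$ have columns $\nu_id_i$ for $i\in S$. In each round, $\Sigma$ is determined by the earlier observations. By Bayes' rule, the vector $\xi_t$ given $\mathcal G$ is therefore Gaussian with covariance $(I+F_t)^{-1}$, where

$$F_t=\sum_{\text{earlier rounds that drew } t}\frac{16\ell}h\,Z^\top\Sigma^{-1}Z .$$

Call $t$ *fresh* for $i$ if $(F_t)_{ii}\le1$. Given $\mathcal G$, the statistic $c_i(y_t)$ equals a constant plus $\langle z,\xi_t\rangle$, for a vector $z$ with $z_i=\sqrt{u_i}$. If $t$ is fresh, Cauchy–Schwarz bounds its variance from below:

$$z^\top(I+F_t)^{-1}z\ge\frac{u_i}{1+(F_t)_{ii}}\ge\frac{u_i}2 .$$

So for fresh $t$, we have $c_i(y_t)^2\ge u_i/8$ with conditional probability at least $1/2$.

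We prove (4.3) by induction over the rounds, together with two further statements:

(a) In every round of level $j$, we have $u_i\le C'\ell2^j\Lambda$ for all $i\in S$, where $C'$ is an absolute constant.

(b) At least $L/2$ signals are fresh for each active $i\in S$.

Statement (a) holds at level $j_0$ because $u_i\le\rho$. Statement (b) holds in the first round. Suppose that both hold up to and including the present round.

We have $|c_i(y_t)|\le\sum_{i'\in S}|\xi_{ti'}|\sqrt{u_{i'}}+\|P_{\{1,\dots,n\}}e_t\|$. So for $N_0$ large, (a) implies $u_i\le H$ and $c_i(y_t)^2\le H$. When $c_i(y_t)^2>4h$, an active atom $i$ is detected with probability at least $1/2$, by the symmetry of $\eta$. Its detection probability is therefore at least

$$\frac{\operatorname{av}_tc_i(y_t)^2/4-h_j}{2H}\quad\text{given }\mathcal F,\qquad\frac{u_i/32-h_j}{8H}\quad\text{given }\mathcal G .$$

The second bound uses (b). The atom is detected at most $\log_2(4n)$ times. Hence Lemma 2.4 and (4.2) give (4.3) up to the present round, with a constant that does not depend on $C'$.

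It remains to check (a) and (b) for the next round. The number of signals that are not fresh for an active $i$ is at most $\sum\min(1,16\ell u_i/h)$. By Lemma 2.4, (4.2) and (4.3), this is at most $C\ell^3\le L/2$, which gives (b). If $i$ is active throughout level $j$, then (4.3) and monotonicity give $N^4u_i/H_j\le C\ell$ at the end of that level. This is (a) for level $j-1$, with $C'=2C$. Inactive atoms satisfy (a) trivially, so the induction is complete.

*Step 2: the energy of the signals.* Let $f'$ be the part of $f_t$ carried by active atoms. On the good event, $\|f_t-f'\|_*\le1$. If $T$ is a determinantal sample of the current $\Sigma$, Lemma 2.3 gives

$$e_t^\top(I-\Sigma^{-1})e_t=E_T\|P_Te_t\|^2\le C\ell Q,$$

$$|f'^\top\Sigma^{-1}e_t|\le E_T\big[\|(I-P_T)f'\|\,\|P_{T\cup S}e_t\|\big]\le\|f'\|_*\sqrt{C\ell(Q+K)} .$$

These bounds hold even though $\Sigma$ depends on $e_t$. Now expand

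$$\|f'\|_*^2=\sum_{i\in S\text{ active}}\xi_{ti}\sqrt{u_i}\,c_i(y_t)-f'^\top\Sigma^{-1}(f_t-f'+e_t).$$

It follows that

$$\|f_t\|_*^2\le C\sqrt\ell\sum_{i\in S\text{ active}}\big(u_i+c_i(y_t)^2\big)+C\ell(Q+K).$$

Put $Q^*=c_1K\ell^{5/2}$. Summing over the rounds that start with $Q\le Q^*$, and using (4.2) and (4.3), we get

$$\sum\frac{\operatorname{av}_t\|f_t\|_*^2}H\le CK\ell^{3/2}+\frac{C\ell Q^*}\Lambda\le CK\ell^{3/2}. \tag{4.4}$$

*Step 3: the total weight.* On the good event, a detected atom has $c_a(y_t)^2>h$. The increase of $Q$ in one round is therefore at most

$$\frac2h\sum_a\gamma_a(d_a^\top\Sigma^{-1}y_t)^2=\frac2h\,y_t^\top(\Sigma^{-1}-\Sigma^{-2})y_t\le\frac4h\big(\|f_t\|_*^2+C\ell Q\big)=:W .$$

Here we used that $\Sigma^{-1}-\Sigma^{-2}$ is dominated by both $\Sigma^{-1}$ and $I-\Sigma^{-1}$.

Consider the rounds that start with $Q\le Q^*$. On the good event, (4.2) and (4.4) show that the means of $W$ given $\mathcal F$ sum to at most $B=CK\ell^{5/2}$ over these rounds. Stop the sum of the $W$'s just before the sum of their conditional means would exceed $B$. The stopped sum has expectation at most $B$. By Markov's inequality, the probability that the good event holds and $Q$ ever exceeds $Q^*$ is at most $B/(Q^*-1)$. This is below $0.01$ for $c_1$ large.

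*Step 4: the error.* Suppose that the good event holds and that $Q\le Q^*$ throughout. Over the last level, $\sum1/H=1/(2\Lambda)$. By (4.4) and monotonicity, the final matrix $\Sigma$ satisfies $\operatorname{av}_t\|f_t\|_*^2\le CK\ell^{7/2}$. Lemma 2.3 gives

$$E_T|T|\le Q^*,\qquad E_T\|P_Ty_t-f_t\|^2\le\|f_t\|_*^2+C\ell Q^* .$$

Two applications of Markov's inequality complete the proof. □

Since the output is sparse in $D$, the theorem also gives recovery guarantees. Let $K^*$ be $K$ plus the bound on $|T|$ in (4.1).

**Corollary 4.2** *Assume the hypotheses of Theorem 4.1. Suppose that every set of at most $K^*$ atoms has smallest singular value at least $\mu>0$, and that $\mu^2\min_i\nu_i^2\ge C\sigma^2K\ell^{7/2}$ for a large enough $C$. Then $S\subseteq T$ with probability at least $0.8$.*

*Proof:* If $i\in S\setminus T$, then $\sum_t\|\hat f_t-f_t\|^2\ge\mu^2\sum_tx_{ti}^2$. With probability at least $1-ne^{-L/16}$, the last sum is at least $\nu_i^2L/2$ for every $i\in S$. This contradicts (4.1). □

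For noiseless data, $\sigma$ is a free parameter. Given bounds on $\mu$ and the $\nu_i$, it can be chosen small enough for the corollary, and least squares on $T$ then returns the coefficients exactly. The quantities $1/\mu$ and $\max_i\nu_i/\min_i\nu_i$ enter the running time through a logarithm, and the number of signals through an iterated logarithm. So polylogarithmically many signals suffice even when both are exponentially large in $n$, whereas MUSIC needs $K$ signals.

## 5. CONCLUSION

For signals that share a support and have random coefficients with bounded densities, efficient denoising at the oracle rate needs no condition on the dictionary or the support, and no knowledge of the cardinality. A group of $\log(n\rho)$ signals suffices. For exactly sparse signals with Gaussian coefficients, the dependence on the SNR can be made doubly logarithmic, with a polylogarithmic loss in the error.

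These guarantees concern the two algorithms introduced here, and not the stagewise algorithms of [1]. We have not optimized the constants or run experiments. The main remaining question is whether a bounded number of signals, or even one, can be denoised efficiently near the oracle rate for every dictionary and every support.

## REFERENCES

[1] R. Giryes and M. Elad, "Denoising with greedy-like pursuit algorithms," *Proc. EUSIPCO*, 2011.

[2] J. Mairal, F. Bach, J. Ponce, G. Sapiro, and A. Zisserman, "Non-local sparse models for image restoration," *Proc. ICCV*, 2009.

[3] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," *Proc. COLT*, 2015.

[4] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," *Proc. COLT*, 2014.

[5] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Feature adaptation for sparse linear regression," arXiv:2305.16892, 2023.

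[6] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211, 2025.

[7] K. Lounici, M. Pontil, S. van de Geer, and A. B. Tsybakov, "Oracle inequalities and optimal inference under group sparsity," *Annals of Statistics*, vol. 39, 2011.

[8] R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst, "Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[9] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[10] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[11] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

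[12] D. P. Wipf and B. D. Rao, "An empirical Bayesian strategy for solving the simultaneous sparse approximation problem," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[13] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

[14] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Annals of Statistics*, vol. 9, 1981.

[15] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[16] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[17] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," *Proc. STOC*, 2015.

[18] M. Dereziński, R. Khanna, and M. W. Mahoney, "Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method," *Proc. NeurIPS*, 2020.

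[19] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, "Determinantal processes and independence," *Probability Surveys*, vol. 3, 2006.
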